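\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ALG}{\ensuremath{\textnormal{\textsc{Alg}}}\xspace}
\newcommand{\OPT}{\ensuremath{\textnormal{\textsc{Opt}}}\xspace}
\newcommand{\AT}{\ensuremath{\textnormal{\textsc{AT}}}\xspace}
\newcommand{\ATUP}{\ensuremath{\textnormal{\textsc{ATup}}}\xspace}
\newcommand{\guess}{\hat{a}}
\DeclareMathOperator{\size}{size}

\title{A Short Analysis of Online Unit Profit Knapsack\\ with Untrusted Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boyar, Favrholdt, and Larsen studied Online Unit Profit Knapsack with a
prediction $\guess$ of the average size $a$ of the items in the optimal
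solution. With $r=a/\guess$, they obtained the competitive ratio
$\min\{\frac r2,\frac1{2r}\}$ with one algorithm and, for $r\le e$, the ratio
$\min\{r\frac{e-1}{e},\frac{e-r}{e}\}$ with another, and they proved matching
trade-offs. We give short proofs of these results, for the same algorithms
and with no loss in the additive constants. Both guarantees follow from one
lemma, in which a comparison with a function of slope at most one replaces
the case analyses on~$r$. The negative results follow from one summation by
parts. It needs no adaptive adversary, so it also covers randomized
algorithms.
\end{abstract}

\section{Introduction}

In the Online Unit Profit Knapsack Problem, items with sizes in $(0,1]$ are
offered one by one to an algorithm with a knapsack of capacity~$1$. Each item
must be packed or discarded for good before the next one is revealed, and the
profit is the number of items packed. Offline, it is optimal to take the
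items in order of increasing size for as long as they fit. Online, no
constant fraction of this profit can be guaranteed.

Boyar, Favrholdt, and Larsen~\cite{BFL22} showed that a single predicted
number, the average size of the items in the offline solution, removes this
obstacle. By their main theorem, a prediction that is off by a factor~$r$
still gives the competitive ratio $\min\{\frac r2,\frac1{2r}\}$, and this
trade-off is tight. The purpose of this paper is to give a simpler proof of
that theorem and of its companion results for accurate and nearly accurate
predictions.

\subsection{Previous Work}

The results of~\cite{BFL22} have also appeared in a journal
version~\cite{BFL24}, whose text we have not consulted. Theorem numbers and
comparisons refer to the arXiv version of~\cite{BFL22}. We are not aware of
any proof by other authors.

In~\cite{BFL22}, the main guarantee is derived from three lemmas, two
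corollaries, and separate case analyses for $r\ge1$ and $r<1$, each ending
with the maximization of an auxiliary function. The algorithm for accurate
predictions has a case analysis of its own, and the negative results use
three different adaptive adversaries. We keep several ideas from that paper,
reproving what we need: the algorithms, the bound on the sizes of accepted
items and the estimates of their sum, the use of the average to count small
items, and the padding of a sequence with tiny items to make a prediction
correct.

Limiting the number of accepted items that are worse than each given quality
is known in revenue management as using nested booking limits; see Ball and
Queyranne~\cite{BQ09}. Im et al.~\cite{IKQP21} use similar budgets for
knapsack with frequency predictions, and Daneshvaramoli et al.~\cite{DKLSMH25}
study knapsack with a prediction of the least profit per unit size in an
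optimal solution. These prediction models differ from the one considered
here.

For the negative results, we offer better and better items and require good
performance on every prefix. This is a standard technique, used for one-way
trading by El-Yaniv et al.~\cite{EFKT01}, for knapsack by Zhou et
al.~\cite{ZCL08}, and for booking in~\cite{BQ09}. Asking whether an entire
curve of ratios, indexed by the prediction error, fits within the available
capacity is the viewpoint of the performance profiles that Angelopoulos et
al.~\cite{ADEL24} introduced for one-way trading.

\subsection{Preliminaries}

Let \OPT be the offline algorithm described above. For a nonempty request
sequence~$\sigma$, we write $\ALG(\sigma)$ for the profit of an
algorithm~\ALG, and $a$ and $W$ for the average and the total size of the
items packed by \OPT. Thus,
\[
  \OPT(\sigma)=\frac Wa \qquad\text{and}\qquad W\le 1\,.
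\]
An online algorithm receives a prediction $\guess>0$ in advance. The
\emph{error} is $r=a/\guess$.

We call \ALG \emph{$c$-competitive for error $r$} if there is a constant $b$
such that $\ALG(\sigma)\ge c\cdot\OPT(\sigma)-b$ for all $\guess$ and
$\sigma$ with $a=r\guess$. The supremum of these $c$ is the competitive ratio
$c_{\ALG}(r)$. The constant $b$ may depend on $r$, but not on $\guess$. Since
$\OPT(\sigma)\le\frac1{r\guess}$, the ratio is determined by the behavior as
$\guess\to0$. For a randomized algorithm, $\ALG(\sigma)$ is the expected
profit. Finally, $u^+=\max\{u,0\}$.

\subsection{Our Results}

Our main tool is Lemma~\ref{lem:main}, which bounds the profit of the
algorithm template of~\cite{BFL22} for any threshold function and all errors
at once. Substituting a capped parabola gives the main guarantee,
\[
  \ATUP(\sigma)\ge\min\Big\{\frac r2,\frac1{2r}\Big\}\OPT(\sigma)-1\,.
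\]
Its complete proof consists of Section~\ref{sec:template} and
Subsection~\ref{sec:up-pos}. Substituting a capped linear function gives the
guarantee for the other algorithm,~\AT.

The negative results all come from Lemma~\ref{lem:area}. Informally, it says
that guaranteeing the ratios $c(r)$ takes up at least $\int\frac{c(r)}r\,dr$
of the knapsack. For both algorithms this integral equals~$1$, which explains
why they are tight.

Theorems~\ref{thm:at}, \ref{thm:at-neg}, \ref{thm:up}, and~\ref{thm:up-neg}
and Corollary~\ref{cor:exact} together imply all the theorems
of~\cite{BFL22} (Theorems~3--7 and 13--15 there). We do not treat that
paper's closing discussion of advice complexity.

\section{The Adaptive Threshold Algorithm}
\label{sec:template}

Algorithm~\ref{alg:template} is the template from~\cite{BFL22}. It is
specified by thresholds $T(1)\ge T(2)\ge\cdots>0$. At any time, $n_t$ is the
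number of items of size greater than $t$ in the knapsack. No item larger than
$T(1)$ is ever accepted, so $n_{T(1)}=0$ and the index $i$ is well defined.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\For{each item $x$}
  \State $i\gets\max\{j\ge0 \mid n_{T(j+1)}=j\}$
  \State Accept $x$ if and only if $\size(x)\le T(i+1)$ and $x$ fits in the knapsack
\EndFor
\end{algorithmic}
\caption{\textsc{Adaptive Threshold}~\cite{BFL22}.}
\label{alg:template}
\end{algorithm}

We call $x$ \emph{eligible} if $\size(x)\le T(i+1)$ when it arrives.

\begin{lemma}
\label{lem:size}
In the set consisting of an eligible item and the items accepted before it,
the $j$th largest item has size at most $T(j)$.
\end{lemma}
\begin{proof}
The claim says that $n_{T(j+1)}\le j$ for all $j\ge0$, if the eligible item
is counted as well. These inequalities hold for the empty knapsack, and
adding an eligible item preserves them: if $n_{T(j+1)}=j$, then $j\le i$, so
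the item has size at most $T(i+1)\le T(j+1)$ and does not increase
$n_{T(j+1)}$.
\end{proof}

A \emph{target} is a function $\varphi\colon[0,\infty)\to[0,\infty)$ with
$\varphi(0)=0$ and slope between $0$ and $1$, in the sense that
\begin{equation}
\label{eq:slope}
  \varphi(u)\le\varphi(v)+(u-v)^+ \qquad\text{for all } u,v\ge0\,.
\end{equation}
Intuitively, $\varphi(u)$ is the profit we aim for when the input consists of
$u$ items of size $1/u$. The conditions below say that neither the thresholds
nor the capacity prevent us from reaching it. The bound on the slope then
extends the guarantee to all inputs.

\begin{lemma}
\label{lem:main}
Let \ALG be Algorithm~\ref{alg:template}, let $\varphi$ be a target, and let
$b\ge0$. Assume that, for every integer $k\ge0$,
\begin{enumerate}
\item[\textup{(A)}] $k+b\ge\varphi\big(1/T(k+1)\big)$, and
\item[\textup{(B)}] $k+b\ge\sup\varphi$ if $T(1)+\dots+T(k+1)>1$.
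\end{enumerate}
Then $\ALG(\sigma)\ge a\,\varphi(1/a)\cdot\OPT(\sigma)-b$ for every
sequence~$\sigma$.
\end{lemma}
\begin{proof}
We must show that $\ALG(\sigma)+b\ge W\varphi(1/a)$. If no item is rejected,
this follows from $\varphi(1/a)\le1/a$. Otherwise, let $x$ be a smallest
rejected item.

\medskip\noindent\textbf{Case 1: $x$ is not eligible.}
Let $i$ be the index when $x$ arrives, and let $t=T(i+1)<\size(x)$. At that
time, \ALG holds $i$ items larger than~$t$. By the choice of $x$, it also
accepts every item in $\sigma$ of size at most~$t$. There are at least
$(W/a-W/t)^+$ of those, since at most $W/t$ of \OPT's $W/a$ items are larger
than~$t$. Using (A), $W\le1$, and~\eqref{eq:slope},
\[
  \ALG(\sigma)+b
  \;\ge\; i+b+W\Big(\frac1a-\frac1t\Big)^{+}
  \;\ge\; W\bigg(\varphi\Big(\frac1t\Big)+\Big(\frac1a-\frac1t\Big)^{+}\bigg)
  \;\ge\; W\varphi\Big(\frac1a\Big)\,.
\]

\noindent\textbf{Case 2: $x$ is eligible.}
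Then $x$ and the $k$ items accepted before it have total size greater
than~$1$. By Lemma~\ref{lem:size}, $T(1)+\dots+T(k+1)>1$, so (B) gives
$\ALG(\sigma)+b\ge k+b\ge\varphi(1/a)\ge W\varphi(1/a)$.
\end{proof}

\section{Accurate and Semi-Trusted Predictions}

\subsection{Positive Result}

The algorithm \AT is Algorithm~\ref{alg:template} with
\[
  T(j)=\frac1{\beta+j-1}\,,\qquad\text{where } \beta=\frac1{e\guess}\,.
\]

\begin{theorem}[{\cite[Theorems~3 and~5]{BFL22}}]
\label{thm:at}
For every prediction and every sequence $\sigma$,
\[
  \AT(\sigma)\ge
  \min\Big\{r\,\frac{e-1}e,\ \Big(\frac{e-r}e\Big)^{+}\Big\}\OPT(\sigma)-e\,.
\]
In particular, \AT is $\frac{e-1}e$-competitive for accurate predictions.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:main} with $b=e$ and the target
$\varphi(u)=\min\{(e-1)\beta,\,(u-\beta)^+\}$. Since $a\beta=r/e$, the factor
$a\,\varphi(1/a)$ is the stated minimum. Condition~(A) holds because
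$\varphi(\beta+k)\le k$. Under the premise of~(B),
\[
  1<\sum_{j=0}^k\frac1{\beta+j}
  \le\frac1\beta+\int_\beta^{\beta+k}\frac{du}u
  =\frac1\beta+\ln\frac{\beta+k}\beta\,.
\]
Hence, $\beta+k>e\beta\cdot e^{-1/\beta}\ge e\beta(1-1/\beta)=e\beta-e$, that
is, $k+e>(e-1)\beta$.
\end{proof}

\subsection{Negative Result}

Let \ALG be any online algorithm, possibly randomized. We give it the
prediction $\guess=1/M$, where $M$ is a large integer. For
$M>r_1>\dots>r_m>0$, consider the sequence with $m$ phases in which phase $j$
consists of $\lceil M/r_j\rceil-1$ items of size $r_j/M$. We call it a
\emph{staircase ending at~$r_m$}.

Packing the last phase leaves a gap that is positive and at most $r_m/M$, and
hence too small for any earlier item. Thus, \OPT packs exactly the last
phase, and the error is~$r_m$. Define the \emph{yield} of \ALG by
\[
  y(r)=\liminf_{M\to\infty}\ \inf_\sigma\frac{\ALG(\sigma)}M\,,
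\]
where $\sigma$ ranges over the staircases for $M$ ending at~$r$. On these,
$\OPT(\sigma)\ge M/r-1$, so
\begin{equation}
\label{eq:yield}
  c_{\ALG}(r)\le r\,y(r)\,.
\end{equation}

\begin{lemma}
\label{lem:area}
Let $0<q\le\rho<R$, and let $f$ be a continuous function with $f\le y$ on
$[\rho,R]$. Then
\[
  c_{\ALG}(q)+(\rho-q)f(\rho)+\int_\rho^Rf(r)\,dr\le1\,.
\]
\end{lemma}
\begin{proof}
Fix $r_1>\dots>r_m>r_{m+1}=0$, and let $A_j$ be the profit of \ALG after $j$
phases of the staircase given by $r_1,\dots,r_m$, with $A_0=0$. The
(expected) total size packed is
\[
  \sum_{j=1}^m\frac{r_j}M\,(A_j-A_{j-1})
  =\sum_{j=1}^m(r_j-r_{j+1})\,\frac{A_j}M\,,
\]
and it is at most~$1$. As \ALG is online, $A_j$ is its profit on a staircase
ending at~$r_j$. Letting $M\to\infty$ therefore gives
$\sum_{j=1}^m(r_j-r_{j+1})\,y(r_j)\le1$.

Now take the $r_j$ to be the points of a partition of $[\rho,R]$, followed by
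$q$ if $q<\rho$. The last term of the sum is $q\,y(q)\ge c_{\ALG}(q)$. If
$q<\rho$, the term before it is at least $(\rho-q)f(\rho)$. The other terms
add up to at least a Riemann sum for $\int_\rho^Rf$. The lemma follows by
letting the mesh of the partition tend to zero.
\end{proof}

The next theorem contains Theorems~4 and~6 of~\cite{BFL22}. The latter
assumes $\frac{e-r}e$-competitiveness for all $1\le r<e$, but the assumption
for $r=1$ suffices.

\begin{theorem}
\label{thm:at-neg}
If \ALG is $\frac{e-1}e$-competitive for error~$1$, then
$c_{\ALG}(q)\le q\,\frac{e-1}e$ for all $0<q\le1$. In particular, every
algorithm has $c_{\ALG}(1)\le\frac{e-1}e$.
\end{theorem}
\begin{proof}
Let $\sigma$ be a staircase ending at $r\ge1$. Its last phase has
$N=\lceil M/r\rceil-1<M$ items. Append $M-N$ equal items that together
exactly fill the gap left by that phase. They are no larger than the items of
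that phase, so \OPT now packs $M$ items of total size~$1$, and the prediction
$1/M$ is accurate. Since \ALG gains at most $M-N$ from the new items,
\[
  \ALG(\sigma)+M-N\ge\frac{e-1}e\,M-b
\]
for a constant~$b$. Thus, $y(r)\ge\frac1r-\frac1e$ for all $r\ge1$. The
integral of this bound over $[1,e]$ is $\frac1e$, so Lemma~\ref{lem:area}
with $\rho=1$ and $R=e$ gives
\[
  c_{\ALG}(q)\le1-(1-q)\,\frac{e-1}e-\frac1e=q\,\frac{e-1}e\,. \qedhere
\]
\end{proof}

For $q=1$, every staircase used is a prefix of a sequence with $a=\guess$.
The bound $\frac{e-1}e$ therefore also applies to algorithms that are only
defined for correct advice.

\section{Untrusted Predictions}

\subsection{Positive Result}
\label{sec:up-pos}

The algorithm \ATUP is Algorithm~\ref{alg:template} with
$T(j)=\sqrt{\guess/(2j)}$.

\begin{theorem}[{\cite[Theorems~13 and~14]{BFL22}}]
\label{thm:up}
For every prediction and every sequence $\sigma$,
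\[
  \ATUP(\sigma)\ge\min\Big\{\frac r2,\frac1{2r}\Big\}\OPT(\sigma)-1\,.
\]
\end{theorem}
\begin{proof}
The function $\varphi(u)=\min\{\frac1{2\guess},\frac{\guess u^2}2\}$ has
slope $\guess u\le1$ up to $u=1/\guess$ and is constant from there on. So it
is a target, and $a\,\varphi(1/a)=\min\{\frac r2,\frac1{2r}\}$. Apply
Lemma~\ref{lem:main} with $b=1$. Condition~(A) holds because
$\frac{\guess}{2T(k+1)^2}=k+1$. Under the premise of~(B),
\[
  1<\sum_{j=1}^{k+1}\sqrt{\frac{\guess}{2j}}
  \le\int_0^{k+1}\sqrt{\frac{\guess}{2u}}\,du
  =\sqrt{2\guess(k+1)}\,,
\]
so $k+1>\frac1{2\guess}$, as required.
\end{proof}

\subsection{Negative Result}

\begin{theorem}[{\cite[Theorem~15]{BFL22}}]
\label{thm:up-neg}
Let $z>0$, and let \ALG be a possibly randomized algorithm that is
$\frac1{zr}$-competitive for each error $r$ with
$\frac2z\le r\le\frac1{\sqrt{z\guess}}$. Then $c_{\ALG}(q)\le\frac{zq}4$ for
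all $0<q\le\frac2z$. In particular, no algorithm improves on $\frac1{zr}$
throughout that range of errors.
\end{theorem}
\begin{proof}
Any fixed $r\ge\frac2z$ lies in the range once $M=1/\guess$ is large, so
$y(r)\ge\frac1{zr^2}$, as in~\eqref{eq:yield}. Lemma~\ref{lem:area} with
$\rho=\frac2z$ and $R\to\infty$ gives
\[
  c_{\ALG}(q)\le1-\Big(\frac2z-q\Big)\frac z4-\int_{2/z}^\infty\frac{dr}{zr^2}
  =\frac{zq}4\,.
\]
At $q=\frac2z$, this bound equals $\frac1{zq}$, which proves the last claim.
\end{proof}

Finally, the analyses of both algorithms are tight for every error. For \AT,
this is Theorem~7 of~\cite{BFL22}.

\begin{corollary}
\label{cor:exact}
For all $r>0$,
\[
  c_{\AT}(r)=\min\Big\{r\,\frac{e-1}e,\ \Big(\frac{e-r}e\Big)^{+}\Big\}
  \qquad\text{and}\qquad
  c_{\ATUP}(r)=\min\Big\{\frac r2,\frac1{2r}\Big\}\,.
\]
\end{corollary}
\begin{proof}
Theorems~\ref{thm:at} and~\ref{thm:up} give the lower bounds. They also
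supply the hypotheses of Theorem~\ref{thm:at-neg} and of
Theorem~\ref{thm:up-neg} with $z=2$, which give the upper bounds for
$r\le1$. For $r>1$, offer $\lfloor1/a\rfloor$ items of size $a=r\guess$, all
of which \OPT packs. If the algorithm accepts $k\ge1$ of them, then
$a\le T(k)$ by Lemma~\ref{lem:size}. This means
$k\le\frac{e-r}e\cdot\frac1a+1$ for \AT and $k\le\frac1{2r}\cdot\frac1a$ for
\ATUP. Now let $\guess\to0$.
\end{proof}

\end{document}
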